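# The Price of Exponential Smoothing in Image-Based Quality Monitoring: A Sharp Efficiency Bound and the Output Layer That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MODERN framework of Kang et al. (2026) monitors a production process by feeding a neural network's defect probability into an exponentially weighted moving average (EWMA) chart with restart. We ask what the network should output for this purpose, and how much detection speed the chart loses under the best choice. We answer both questions exactly, to first order as the in-control average run length grows. If the logistic output is replaced by one fixed, shifted ReLU of the log-odds, the tuned chart has at least 61.68% of the efficiency of the optimal detector, whatever the image distributions. No output gives a better guarantee, even if it is tailored to those distributions. The logistic output and the raw log-odds both have worst-case efficiency zero. In fact, a monotone output layer has a positive guarantee if and only if it is within constant factors of the centered softplus function. We also find the sharp constant for every given range of the log-odds, and prove guarantees at finite run lengths.

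## 1. Introduction

### 1.1 Background and Motivation

In classical process control, the quantity entering a chart is a physical measurement, and the designer chooses only the chart's parameters. In image-based control, a neural network produces that quantity, so it too can be designed.

Kang et al. (2026) train a classifier by cross-entropy and pass its logistic output to MODERN-Chart, an EWMA that restarts whenever it falls below the in-control (IC) mean. Their theory concerns how accurately the network and the IC average run length (ARL) are estimated. It leaves open whether a perfectly estimated probability is the right thing to average.

The question matters when one image is not decisive and evidence of an out-of-control (OC) state must be accumulated. For the CUSUM chart, the right input is the log-likelihood ratio. We show that the answer for MODERN-Chart is different.

### 1.2 Literature Review on the Efficiency of EWMA Charts

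Lorden (1971) and Moustakides (1986) established the optimality of the likelihood-ratio CUSUM, which is our benchmark. For a change in Brownian drift, Srivastava and Wu (1993) optimized the EWMA chart and showed that it is asymptotically less efficient. The Gaussian efficiency of about 81% belongs to that line of work. Novikov (1990) treated non-Gaussian inputs by martingales, and the series of cumulant generating functions in our Lemma 1 is familiar from his approach. Polunchenko et al. (2013) optimized the chart for exponential data and found it numerically close to optimal at moderate ARLs. These studies take the chart's input as given.

The closest work on choosing the input is Cooper and Meyn (2024). They optimize the increment of a CUSUM by convex duality and identify the law that produces false alarms. Our training loss is an instance of the variational divergence estimators of Nguyen et al. (2010), with a convex function dictated by exponential smoothing. Our main bound is in the spirit of the 0.864 bound of Hodges and Lehmann (1956) for the Wilcoxon test. We know of no earlier distribution-free efficiency bound for an EWMA chart.

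### 1.3 Results Overview and Contributions

*Practical Contribution.* We give a replacement for the output layer that needs no retraining, together with a convex loss for those who do retrain. The value of this loss yields chart parameters with a guaranteed ARL.

*Theoretical Contribution.* We compute the first-order delay of the optimally tuned chart for any score, and then solve the minimax problem over scores and distributions. Its value is 0.6168…. The value rises to $1/\log 4$ when the shift only adds a small fraction of defective items, and to the Gaussian constant 0.8145… when the likelihood ratio is close to one. We also characterize the output layers whose loss is bounded.

*Managerial Contribution.* A perfect classifier can give an arbitrarily inefficient chart, and rebalancing the training classes does not repair it. Evidence that an item is good should be capped, whereas evidence that it is defective should not be capped at any fixed level. The logistic function caps both, and the raw log-odds caps neither.

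### 1.4 Organization of the Paper

Section 2 gives the model and Section 3 the proposed outputs. Section 4 states the theorems, Section 5 illustrates them, and Section 6 concludes. The appendix contains the proofs.

## 2. Model Descriptions

Images are independent, with law $P_0$ before the change and $P_1\ne P_0$ after it. Throughout, we assume that $L=dP_1/dP_0$ exists and that $\mathbb E_1(\log L)^2<\infty$. The Kullback–Leibler divergence is
$$K=\mathrm{KL}(P_1\|P_0)=\mathbb E_0k(L),\qquad k(l)=l\log l-l+1.$$
If a fraction $\pi$ of the training images is OC, a perfect classifier outputs $p_\pi=\pi L/(\pi L+1-\pi)$. Its log-odds is $\log L$ plus a known constant.

A *score* is a function $s$ of the image that has finite variance under both laws and is not $P_0$-a.s. constant. Write
$$Y=s-\mathbb E_0s,\qquad \Delta=\mathbb E_1Y,\qquad M=\operatorname{ess\,sup}_{P_0}Y,\qquad \Lambda(v)=\log\mathbb E_0e^{vY},$$
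and $\Delta_+=\max\{\Delta,0\}$. For $\lambda\in(0,1)$, $\beta=1-\lambda$ and $h>0$, MODERN-Chart is
$$Z_0=0,\qquad Z_t=\max\{0,\ \beta Z_{t-1}+\lambda Y_t\},\qquad T=\inf\{t:Z_t>h\}.$$
An increasing affine transformation of $s$ only rescales $h$.

Zero is the least favorable state at the change. Hence the chart's Lorden delay, its expected delay under the worst change time and history, equals $\mathbb E_1T$. For a fixed score, let
$$D_s(A)=\inf\{\mathbb E_1T:\ (\lambda,h)\text{ such that }\mathbb E_0T\ge A\}.$$
Let $D^*(A)$ be the smallest Lorden delay among all stopping rules with IC ARL at least $A$. Lorden (1971) proved that $D^*(A)\sim(\log A)/K$ as $A\to\infty$. The *efficiency* of a score is
$$\operatorname{eff}(s)=\lim_{A\to\infty}D^*(A)/D_s(A).$$
Theorem 1 shows that this limit exists. A constant function is assigned efficiency zero.

## 3. The Proposed Output Layers

Define the strictly convex function
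$$\Phi(z)=\int_0^1\frac{e^{vz}-1}{v}\,dv,\qquad \Phi'(z)=\int_0^1e^{vz}\,dv=\frac{e^z-1}{z}.$$
Let $\psi:(0,\infty)\to\mathbb R$ be the inverse of $\Phi'$, and let $\Phi^*(y)=\max_z\{yz-\Phi(z)\}$. Then $(\Phi^*)'=\psi$, and $\Phi^*(1+x)=x^2(1+O(x))$ as $x\to0$. Also $\Phi^*(0+)=\infty$, and $\Phi^*(y)\sim y\log y$ as $y\to\infty$.

For $a\in(0,1)$, we propose to train the network by maximizing the concave functional
$$R_a(s)=a\,\mathbb E_1s+(1-a)\,\mathbb E_0s-\mathbb E_0\Phi(s).$$
Pointwise maximization gives
$$s_a=\psi(1-a+aL),\qquad R_a(s_a)=\mathbb E_0\Phi^*(1-a+aL).\tag{1}$$

By strict convexity, the equation $\Phi^*(1-a)=a$ has exactly one root in $(0,1)$. Call it $a^*$ and put $\theta^*=-\psi(1-a^*)$. Numerically, $a^*\approx0.6531$ and $\theta^*\approx2.687$. For a network already trained by cross-entropy, we propose
$$s^+=\max\{\log L,-\theta^*\}=\mathrm{ReLU}(\log L+\theta^*)-\theta^*.$$

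## 4. Asymptotic Properties

### 4.1 Theoretical Results on Efficiency

Put
$$\tau(a)=\log\frac1{1-a},\qquad I(x)=\sup_{\theta\ge0}\Big\{\theta x-\int_0^1\Lambda(\theta v)\frac{dv}{v}\Big\}.$$

**Theorem 1.** *For every score,*
$$\lim_{A\to\infty}\frac{\log A}{D_s(A)}=J(s):=\sup_{0<a<1}\frac{I(a\Delta_+)}{\tau(a)},$$
*so that $\operatorname{eff}(s)=J(s)/K$. If $s$ is not $P_1$-a.s. constant, every sequence of designs with $\mathbb E_0T\ge A$ and $\mathbb E_1T=O(\log A)$ has $\lambda\asymp1/\log A$.*

To state the main result, define
$$r_a(l)=\frac{\Phi^*(1-a+al)}{\tau(a)\,k(l)},$$
extended continuously by $r_a(1)=2a^2/\tau(a)$ and $r_a(\infty)=a/\tau(a)$.

**Theorem 2.** *Let $0\le\ell<1<u\le\infty$.*

*(i) We have*
$$\inf_{(P_0,P_1):\ \ell\le L\le u}\ \sup_s\ \operatorname{eff}(s)=\mathcal E(\ell,u):=\max_{0<a<1}\min\{r_a(\ell),r_a(u)\}.$$
*For a maximizing $a$, the score $s_a$ has efficiency at least $\mathcal E(\ell,u)$ on every such pair.*

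*(ii) With no restriction on $L$, the constant is*
$$\mathcal E^*=\mathcal E(0,\infty)=a^*/\tau(a^*)=0.6168\ldots,$$
*and $\operatorname{eff}(s^+)\ge\mathcal E^*$ for every pair.*

*(iii) As $\ell\uparrow1$, $\mathcal E(\ell,\infty)\to1/\log4$. As $\ell\uparrow1$ and $u\downarrow1$, $\mathcal E(\ell,u)\to\max_a2a^2/\tau(a)=0.8145\ldots$.*

**Theoretical implications.** The upper bound has a simple source. An IC process can imitate the exponentially weighted empirical distribution of an OC process more cheaply than it can imitate that process itself, and no score distinguishes the two. Three types of image suffice to approach the worst case. One is ordinary, one is a rare IC pattern that nearly disappears after the change, and one is a defect that almost never occurs before it.

The next theorem shows that the usual outputs have no such guarantee.

**Theorem 3.** *(i) Let $g:\mathbb R\to\mathbb R$ be continuous, nondecreasing and nonconstant. The infimum of $\operatorname{eff}(g(\log L))$ over pairs with bounded $\log L$ is positive if and only if there are $c,C>0$ with*
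$$c\le\frac{g(z)-g(0)}{\log\{(1+e^z)/2\}}\le C\qquad\text{for all }z\ne0.$$
*Over pairs with $|\log L|\le B$, as $B\to\infty$, the worst-case efficiency is $O(1/B)$ for $p_\pi$ with fixed $\pi$, and $O(1/\log B)$ for $\log L$.*

*(ii) For each integer $m\ge2$, there is a pair with $|\log L|\le2^m$ for which $\sup_\pi\operatorname{eff}(p_\pi)\le36/(m-1)$.*

**Practical implications.** Both the output layer and $\lambda$ matter. By Theorem 1, a fixed value such as $\lambda=0.1$ loses an unbounded factor as $A$ grows, unless the OC score is constant.

Estimation error matters only to second order. Suppose that $\log L$ and an estimate $\hat z$ of it are bounded by $B$ in absolute value, and let $\hat s=\psi(1-a^*+a^*e^{\hat z})$. Taylor expansion at the maximizer in (1), with Lemmas 2(a) and 3(a) below, gives
$$\operatorname{eff}(\hat s)\ge\mathcal E^*-C_B\,\mathbb E_0(\hat z-\log L)^2/K.$$
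Squared-error bounds for the log-odds, of the kind studied by Kang et al., therefore become delay bounds.

### 4.2 Theoretical Results at a Finite Run Length

**Theorem 4.** *Let $A\ge1$.*

*(i) Suppose that $R=R_a(s)>0$. The design*
$$h=a\Delta,\qquad\lambda=\frac{R}{R+\log(2A)}$$
*has $\mathbb E_0T\ge A$. If $a+\lambda M/\Delta<1$, it also has*
$$\mathbb E_1T\le\Big(1+\frac{\log(2A)}{R}\Big)\,\tau\Big(a+\frac{\lambda M}{\Delta}\Big).$$

*(ii) There is a universal constant $C$ with the following property. For every pair and every $A$ with $D^*(A)\le A/300$, some $b\le\log A$ satisfies $D_{\min\{s^+,b\}}(A)\le C\,D^*(A)$.*

**Remark.** Part (ii) shows that the bounded loss is not an artifact of letting $A\to\infty$ before taking the worst case. Its constants have not been optimized.

## 5. Numerical Illustrations

The values below come from the formulas, not from simulation. The second row covers shifts that mix in a fraction $\varepsilon$ of defective items.

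| Class of shifts | Sharp efficiency guarantee | Delay relative to CUSUM | $a$ |
|---|---|---|---|
| $L$ uniformly close to 1 | 0.8145 | 1.228 | 0.715 |
| $L\ge1-\varepsilon$, $\varepsilon\to0$ | 0.7213 | 1.386 | 0.500 |
| Unrestricted | 0.6168 | 1.621 | 0.653 |

The choice of output matters even for Gaussian images. Let the pixels be independent standard normal, and shift their mean by a vector of length $\delta$, so that $K=\delta^2/2$.

- **Log-odds.** Here $\Delta=\delta^2$ and $I(x)=x^2/\delta^2$, so the efficiency is 0.8145 for every $\delta$.
- **Logistic output.** For fixed $\pi$, we have $\mathbb E_1(1-p_\pi)\ge(1-\pi)P_0(L\ge1)=e^{-(1+o(1))\delta^2/8}$ as $\delta\to\infty$. Hence $p_\pi\ge\mathbb E_1p_\pi$ on a set $\{\log L\ge(1+o(1))\delta^2/8\}$. Lemma 2(b), applied to $P_0$ conditioned on this set, bounds the efficiency by $25/64+o(1)$.
- **Proposed output.** For any $\eta>0$, $r_a(l)k(l)\ge(r_a(\infty)-\eta)k(l)-C_{a,\eta}$. By (1) and Lemma 2(a), $\operatorname{eff}(s_a)\ge a/\tau(a)-\eta-C_{a,\eta}/K$. Taking $a$ small shows that the best efficiency tends to **one** as $\delta\to\infty$.

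Thus the classical 81% can be exceeded for Gaussian data by a nonlinear score.

## 6. Concluding Remarks and Possible Generalizations

With the right output layer, exponential smoothing costs a first-order factor of at most 1.621… in delay, and this factor cannot be lowered. With the logistic layer, the cost is unbounded.

The results assume independent images and a specified OC law, and the sharp constants are first order in $\log A$. They promise no gain when one image already separates the two states. Second-order terms, dependent images and families of OC laws remain to be studied.

## References

Cooper, A., S. Meyn. 2024. Quickest change detection using mismatched CUSUM. arXiv:2409.07948.

Hodges, J. L., E. L. Lehmann. 1956. The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27 324–335.

Kang, Y., Y. Jiao, X. Geng, M. Nagarajan. 2026. Deep vision in smart manufacturing: MODERN framework for intelligent quality monitoring and diagnosis. arXiv:2608.13937.

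Lorden, G. 1971. Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42 1897–1908.

Moustakides, G. V. 1986. Optimal stopping times for detecting changes in distributions. *Ann. Statist.* 14 1379–1387.

Nguyen, X., M. J. Wainwright, M. I. Jordan. 2010. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory* 56 5847–5861.

Novikov, A. A. 1990. On the first passage time of an autoregressive process over a level and an application to a "disorder" problem. *Theory Probab. Appl.* 35 269–279.

Polunchenko, A. S., G. Sokolov, A. G. Tartakovsky. 2013. Optimal design and analysis of the exponentially weighted moving average chart for exponential data. arXiv:1307.7126.

Srivastava, M. S., Y. Wu. 1993. Comparison of EWMA, CUSUM and Shiryayev–Roberts procedures for detecting a shift in the mean. *Ann. Statist.* 21 645–670.

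## Appendix. Proofs of Theorems 1, 2, 3 and 4

Induction gives
$$Z_t=\max_{0\le r\le t}\ \lambda\sum_{j=0}^{r-1}\beta^jY_{t-j}.\tag{2}$$
Resetting the chart to zero every $n$ images can only postpone the signal. Therefore
$$\mathbb E_iT\le n/P_i(T\le n),\qquad i=0,1.\tag{3}$$
Let $Q$ be a law of $n$ images with divergence $H$ from $P_0^{\otimes n}$. Combining (3) with the data-processing inequality gives
$$\log\mathbb E_0T\le\log n+\frac{H+\log2}{Q(T\le n)}.\tag{4}$$
Summation by parts in (2) gives
$$|Z_t-\Delta_+(1-\beta^t)|\le2\lambda\max_{i\le t}\Big|\sum_{r\le i}(Y_r-\Delta)\Big|.\tag{5}$$
Finally, $\Lambda(v)/v$ is nonnegative and nondecreasing on $(0,\infty)$, with limit $M$. So $I$ is convex, finite and continuous on $[0,M)$, and $I(0)=0$.

**Lemma 1.** *(a) $\mathbb E_0T\ge\frac12\exp\{\beta I(h)/\lambda\}$.*

*(b) If $h+\lambda M<\Delta$, then $\mathbb E_1T\le\lambda^{-1}\tau((h+\lambda M)/\Delta)$.*

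*Proof.* (a) Under $P_0$, the sums in (2) form a martingale in $r$. Doob's inequality gives
$$P_0(Z_t>h)\le\exp\Big\{-\frac{\theta\beta h}{\lambda}+\sum_{j\ge1}\Lambda(\theta\beta^j)\Big\}.$$
Monotonicity of $\Lambda(v)/v$ gives $\Lambda(\theta\beta^j)\le(\beta/\lambda)\int_{\beta^j}^{\beta^{j-1}}\Lambda(\theta v)\,dv/v$. Hence $P_0(Z_t>h)\le p:=e^{-\beta I(h)/\lambda}$, and
$$\mathbb E_0T\ge\sum_{t\ge0}(1-tp)_+\ge1/(2p).$$

(b) Under $P_1$, $\beta^{-t}(\Delta-Z_t)$ is a supermartingale, and $Z_{t\wedge T}\le h+\lambda M$. Thus $(\Delta-h-\lambda M)\,\mathbb E_1\beta^{-(t\wedge T)}\le\Delta$. Apply Jensen's inequality and $-\log\beta\ge\lambda$, and let $t\to\infty$. ∎

**Lemma 2.** *(a) If $R_a(s)>0$, then $\Delta>0$ and $I(a\Delta)\ge R_a(s)$.*

*(b) If a family of image laws $(Q_v)_{0<v<1}$ satisfies $\int_0^1\mathbb E_{Q_v}Y\,dv\ge x$, then*
$$I(x)\le\int_0^1\mathrm{KL}(Q_v\|P_0)\,\frac{dv}{v}.$$
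*In particular, $J(s)\le\mathrm{KL}(Q\|P_0)$ whenever $\mathbb E_QY\ge\Delta$.*

*Proof.* (a) Since $\Lambda(v)\le\mathbb E_0(e^{vs}-1-vs)$, we have $R_a(s)\le a\Delta-\int_0^1\Lambda(v)\,dv/v$. Both claims follow.

(b) Divide the entropy inequality $\Lambda(\theta v)\ge\theta v\,\mathbb E_{Q_v}Y-\mathrm{KL}(Q_v\|P_0)$ by $v$ and integrate. For the last claim, take $Q_v=Q$ for $v>1-a$ and $Q_v=P_0$ otherwise. ∎

### Proof of Theorem 1

*Achievability.* Suppose that $I(a\Delta_+)>0$. Take $h=a\Delta$, and choose $\lambda$ so that $\beta I(h)/\lambda=\log(2A)$. Lemma 1(a) gives $\mathbb E_0T\ge A$.

For $\eta>0$, let $n=\lceil(\tau(a)+\eta)/\lambda\rceil$. By (5) and Kolmogorov's inequality, $P_1(T\le n)\to1$. Then (3) gives $\mathbb E_1T\le(1+o(1))n$. Hence $\liminf(\log A)/D_s(A)\ge J(s)$.

*Converse.* Take designs with $\mathbb E_0T\ge A\to\infty$, $D=\mathbb E_1T$ and $(\log A)/D\to c>0$. Lorden's theorem gives $c\le K$ and $D\to\infty$. We show that $c\le J(s)$. Let $\sigma^2=\operatorname{Var}_1Y$.

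**Step 1: $\sigma\lambda\sqrt D\to0$.** Suppose instead that $\sigma>0$ and that $\lambda\sqrt D$ is bounded below along a subsequence. Let $m=\lfloor cD/(8K)\rfloor$. By a change of measure, (3) and the law of large numbers,
$$P_1(T\le2m)\le P_1\Big(\sum_{i\le2m}\log L_i>4mK\Big)+e^{4mK}\frac{2m}{A}\to0.\tag{6}$$

Fix $j\ge1$ and put $t_0=(j-1)m$. Start a second chart from zero at time $t_0$, using the same images. By (6), it signals within $2m$ steps with probability $o(1)$.

Suppose that it does not, but $jm<T\le(j+1)m$. Then the original chart avoids zero on $[t_0,T]$, since otherwise the two charts would merge. Put $S_i=\sum_{r=1}^i\lambda\beta^{-r}Y_{t_0+r}$. Up to time $T$ we have $Z_{t_0+i}=\beta^i(Z_{t_0}+S_i)$, with $Z_{t_0}\le h$. The second chart is at least $\beta^iS_i$ for every $i$. Therefore
$$\max_{m<i\le2m}(S_i-\beta^{-i}h)\in(-h,0].$$
This maximum is $S_m$ plus a variable independent of $S_m$. The probability of the last event is thus at most $\mathcal Q(S_m)$, where $\mathcal Q(\xi)=\sup_xP_1(x\le\xi\le x+h)$.

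The Kolmogorov–Rogozin inequality (Rogozin 1961) states that, for independent variables $\xi_r$,
$$\mathcal Q\Big(\sum_r\xi_r\Big)\le C\Big\{\sum_r(1-\mathcal Q(\xi_r))\Big\}^{-1/2}.$$
Since $P_1(T\le2D)\ge1/2$ and $Z_t\le\sum_{i\le t}|Y_i|$, Markov's inequality gives $h\le4D\,\mathbb E_1|Y|$. Hence $h\beta^r/\lambda\to0$ uniformly over $r\ge m/2$. Because $\sigma>0$, these summands of $S_m$ have $\mathcal Q$ bounded away from one. So $\mathcal Q(S_m)\to0$.

Summing over a bounded number of $j$ gives $P_1(T\le2D)\to0$, a contradiction.

**Step 2: the control limit.** For $n=\lceil(1+\eta)D\rceil$, Markov's inequality gives $P_1(T\le n)\ge\eta/(1+\eta)$. By (5) and Kolmogorov's inequality,
$$h\le\Delta_+(1-\beta^n)+C_\eta\,\sigma\lambda\sqrt D.\tag{7}$$

**Step 3: producing a false alarm.** Let $Y^{(q)}$ be the $P_0$-conditional expectations of $Y$ on finite σ-fields increasing to the one generated by $Y$. Their cumulant generating functions satisfy $0\le\Lambda_q\uparrow\Lambda$, by Jensen's inequality and Fatou's lemma. Take $q$ large enough that $Y^{(q)}$ is not constant, and define
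$$dG_v=\exp\{vY^{(q)}-\Lambda_q(v)\}\,dP_0.$$
Under $G_v$, $Y$ has mean $\Lambda_q'(v)$ and a variance that is locally bounded in $v$. Also $\mathrm{KL}(G_v\|P_0)=v\Lambda_q'(v)-\Lambda_q(v)$.

Put $\kappa=-\log\beta$, and pass to a subsequence on which $\kappa D\to\omega\in[0,\infty]$.

*Case $\omega=0$.* By (7), eventually $h\le(2\Delta_++1)\lambda D$. Fix $v>0$ and draw $n=\lceil(2\Delta_++2)D/\Lambda_q'(v)\rceil$ images from $G_v$. Since $\beta^n\to1$, (2) and Chebyshev's inequality show that the chart signals with probability tending to one. Then (4) gives $c\le(2\Delta_++2)v$. As $v$ is arbitrary, this case is impossible.

*Case $0<\omega<\infty$.* Let $a=1-e^{-\omega}$. By (7) and Step 1, $\limsup h\le a\Delta_+<M$. Fix $x\in(a\Delta_+,M)$ and put
$$f_q(\theta)=\theta x-\int_{1/q}^1\Lambda_q(\theta v)\frac{dv}{v},\qquad\theta\ge0.$$
These continuous functions decrease with $q$, and for large $q$ they tend to $-\infty$ as $\theta\to\infty$. By compactness, $\max f_q\downarrow I(x)$. A maximizer $\theta$ is positive and satisfies $\int_{1/q}^1\Lambda_q'(\theta v)\,dv=x$.

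Let $n=\lceil(\log q)/\kappa\rceil$, and draw image $n-j$ from $G_{\theta\beta^j}$, independently for $0\le j<n$. The sum $\lambda\sum_{j<n}\beta^jY_{n-j}$ has mean tending to $x$ and variance $O(\lambda)$. So the chart signals with probability tending to one.

The total divergence $H$ satisfies $\kappa H\to f_q(\theta)$, by Riemann sums. Hence (4) gives $c\le\max f_q/\omega$. Letting $q\to\infty$ and then $x\downarrow a\Delta_+$ gives $c\le I(a\Delta_+)/\tau(a)$.

*Case $\omega=\infty$.* Now $\limsup h\le\Delta_+$. If $\Delta_+<M$, choose $y\in(\Delta_+,M)$. For a suitable constant $C$, a run of $n=\lceil C/\kappa\rceil=o(D)$ values $Y\ge y$ produces a signal. Then (3) gives $\log A=o(D)$, which is impossible.

Otherwise $Y=M$ holds $P_1$-a.s., so $T=D$ under $P_1$. Put $p=P_0(Y=M)>0$. By (3), $A\le Dp^{-D}$, so $c\le\log(1/p)$. Taking $\theta=1/(1-a)$ in the definition of $I$ gives
$$I(aM)\ge-M-\int_0^{1/(1-a)}\log\mathbb E_0e^{-v(M-Y)}\,\frac{dv}{v}.$$
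After division by $\tau(a)$, the right side tends to $\log(1/p)$ as $a\to1$. Thus $c\le J(s)$.

When $\sigma>0$, only the middle case can occur. This proves the claim about $\lambda$. ∎

**Lemma 3.** *(a) The function $l\mapsto r_a(l)$ is quasi-concave on $[0,\infty]$.*

*(b) For $l_1,l_2\in(0,\infty)\setminus\{1\}$ and $\alpha\in[0,1]$, the function $a\mapsto\alpha r_a(l_1)+(1-\alpha)r_a(l_2)$ is quasi-concave.*

*Proof.* We use an elementary fact. Let $f$ be continuous on $[0,b)$, with $\{f>0\}$ an interval, and let $F(x)=\int_0^xf$. Then $F$ is successively nonincreasing, increasing and nonincreasing, so $\{F>0\}$ is an interval. It is empty if $\{f>0\}$ is, and it starts at $0$ if $\{f>0\}$ does.

(a) For $c>0$, let $H(l)=\Phi^*(1-a+al)-ck(l)$, so that $H(1)=H'(1)=0$. With $z=\psi(1-a+al)$, the sign of $H''(l)$ is that of
$$a^2l-c\Phi''(z)=\int_0^1(a-cv)e^{vz}\,dv-a(1-a).$$
The $z$-derivative of the right side, multiplied by $e^{-az/c}$, is strictly decreasing. So the right side is unimodal, and $\{H''>0\}$ is an open interval.

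Apply the fact twice on each side of $1$. If the interval contains $1$, then $\{H>0\}\cup\{1\}$ is an interval. Otherwise $\{H>0\}$ is an interval on one side of $1$. Continuity of $r_a$ now gives (a).

(b) The function equals $F/\tau$, where $F=\sum_ic_i\Phi^*(y_i)$, $c_i\ge0$ and $y_i=1-a+al_i$. Regarding $F$ as a function of $\tau$, we have $F(0)=0$ and
$$dF/d\tau=\sum_ic_i(l_i-y_i)\psi(y_i).$$
The function $\psi$ is concave. Also $y\psi(y)=e^{\psi(y)}-1$ is convex, because $e^\psi$ is the inverse of the concave increasing function $x\mapsto\int_0^1x^v\,dv$. Thus $dF/d\tau$ is concave in $a$, and hence quasi-concave in $\tau$. Apply the fact to $dF/d\tau-c$. ∎

We also need a family of examples. For weights $w_1,w_2\ge0$ and small $\varepsilon$, let $P^{(x_1,x_2)}$ give mass $\varepsilon w_ix_i$ to image type $i=1,2$, and the remaining mass to type $0$. Take $P_0=P^{(1,1)}$ and $P_1=P^{(l_1,l_2)}$. Since $0\le k(l)\le(l-1)^2$,
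$$0\le\mathrm{KL}(P^{(x_1,x_2)}\|P_0)-\varepsilon\sum_iw_ik(x_i)\le C\varepsilon^2\sum_i(x_i-1)^2.\tag{8}$$

### Proof of Theorem 2

(i) Theorem 1, Lemma 2(a), equation (1) and Lemma 3(a) give
$$\operatorname{eff}(s_a)\ge\frac{\mathbb E_0[r_a(L)k(L)]}{\mathbb E_0k(L)}\ge\min\{r_a(\ell),r_a(u)\}.$$

For the upper bound, first let $0<\ell<1<u<\infty$. Sion's (1958) theorem allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, for a continuous function that is quasi-convex in the first variable and quasi-concave in the second. By Lemma 3(b), there is therefore an $\alpha\in[0,1]$ with
$$\alpha r_a(\ell)+(1-\alpha)r_a(u)\le\mathcal E(\ell,u)\quad\text{for all }a.$$
Use the three-type pair with $l_1=\ell$, $l_2=u$, $w_1=\alpha/k(\ell)$ and $w_2=(1-\alpha)/k(u)$. For small $\varepsilon$, it satisfies $\ell\le L\le u$ and $K\ge\varepsilon$.

Given $a$, set $z_i=\psi(1-a+al_i)$ and $Q_v=P^{(e^{vz_1},\,e^{vz_2})}$. Then
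$$\int_0^1Q_v\,dv=(1-a)P_0+aP_1,$$
so $\int_0^1\mathbb E_{Q_v}Y\,dv=a\Delta$ for *every* score. Moreover, $|e^{vz_i}-1|\le Cav$ uniformly in $a$ and $v$, and
$$\int_0^1k(e^{vz_i})\frac{dv}{v}=z_i\Phi'(z_i)-\Phi(z_i)=\Phi^*(1-a+al_i).$$
Lemma 2(b) and (8) now give
$$I(a\Delta_+)\le\varepsilon\,\tau(a)\,\mathcal E(\ell,u)+C\varepsilon^2a^2.$$
Since $a^2\le\tau(a)$, every score has efficiency at most $\mathcal E(\ell,u)+C\varepsilon$. Let $\varepsilon\to0$.

If $\ell=0$ or $u=\infty$, exhaust the range by compact intervals $[\ell_n,u_n]\subset(0,\infty)$. The functions $a\mapsto\min_{l\in[\ell_n,u_n]}r_a(l)$ are at most $2a^2/\tau(a)$, so they extend continuously by zero to $a=0,1$. They decrease to $\min\{r_a(\ell),r_a(u)\}$. By compactness, their maxima decrease to its maximum, which is attained.

(ii) The derivative of $\Phi^*(e^{-\tau})$ in $\tau$ is $1-\exp\psi(e^{-\tau})$, which is increasing. Hence $r_a(0)$ increases with $a$, while $r_a(\infty)$ decreases. They cross at $a^*$, which gives the value of $\mathcal E^*$.

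For the ReLU score, put $a=a^*$ and $z=\max\{\log l,-\theta^*\}$. By Lemma 2(a), it suffices to show that
$$(1-a+al)z-\Phi(z)\ge a\,k(l).\tag{9}$$
If $l\le e^{-\theta^*}$, the left side equals $a-al\theta^*$, and the right side is at most $a-al(\theta^*+1)$.

If $l\ge e^{-\theta^*}$, the difference between the two sides is $W(z)=(1-a)z+a(e^z-1)-\Phi(z)$. Its derivative
$$W'(z)=1-a+al-\int_0^1l^v\,dv$$
is convex in $l$, and vanishes at $l=1$ with slope $a-1/2>0$. So $W'\ge0$ for $z>0$, and for $z<0$ its sign can change only from positive to negative. Hence $W\ge\min\{W(-\theta^*),W(0)\}=0$, which proves (9).

(iii) As $l\to1$, $r_a(l)\to2a^2/\tau(a)$ uniformly in $a$. This gives the second limit. For the first, note that $\min\{2a^2,a\}/\tau(a)$ increases up to $a=1/2$ and decreases afterwards. ∎

### Proof of Theorem 3

(i) Put $G(l)=g(\log l)-g(0)$ and $\gamma(l)=(l-1)G(l)/k(l)\ge0$ for $l\ne1$. The three functions
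$$\log\frac{1+l}{2},\qquad\psi\Big(\frac{1+l}{2}\Big),\qquad\frac{k(l)}{l-1}$$
are within constant factors of one another, as their behavior at $0$, $1$ and $\infty$ shows. The stated condition therefore means that $0<\inf\gamma\le\sup\gamma<\infty$.

*Sufficiency.* After rescaling, $G(l)=t(l)\psi((1+l)/2)$ with $c'\le t(l)\le1$ for some $c'>0$. The function $z\mapsto yz-\Phi(z)$ is concave and vanishes at zero. Hence $R_{1/2}(G(L))\ge c'R_{1/2}(s_{1/2})$, and the efficiency is at least $c'\inf_lr_{1/2}(l)>0$.

*Necessity.* Use the three-type pair with $l_1=2$ and $l_2=l$. The likelihood ratio of type $0$ is $l_0=1+O(\varepsilon)$. Put
$$K_i=\varepsilon w_ik(l_i),\qquad\Delta_i=\varepsilon w_i(l_i-1)(G(l_i)-G(l_0)).$$
Then $K\ge K_1+K_2$ and $\Delta=\Delta_1+\Delta_2$. For small $\varepsilon$ we have $\Delta_i\ge0$, and $\Delta_i/K_i\to\gamma(l_i)$ as $\varepsilon\to0$.

If the condition fails, one of the following holds for every $\eta\in(0,1/4)$ and some $l$. In each case we take $\varepsilon$ small.

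*Case A: $\gamma(l)<\eta\gamma(2)$.* Choose weights with $K_1=\eta K_2$, so that $\Delta_2\le\Delta_1$. The law $Q=P^{(3,1)}$ has $\mathbb E_QY=2\Delta_1\ge\Delta$. Since $k(3)<3.4k(2)$, it also has $\mathrm{KL}(Q\|P_0)\le4K_1$. By Lemma 2(b), the efficiency is at most $4\eta$.

*Case B: $\gamma(2)<\eta^2\gamma(l)$.* Choose weights with $K_2=\eta K_1$, so that $\Delta_1\le\eta\Delta_2$.

If $a\le1-2\eta$, put $a'=(1+\eta)a\le1-\eta$. Then $\tau(a')\le\tau(a)+a\le2\tau(a)$. Take $Q_v=P^{(1,l)}$ for $v>1-a'$ and $Q_v=P_0$ otherwise. Lemma 2(b) gives $I(a\Delta)\le4\tau(a)K_2$.

If $a>1-2\eta$, take $Q_v=P^{(x_1,x_2)}$, where $x_1=3$ for $v>1/2$, $x_2=l$ for $v>1-a$, and $x_i=1$ otherwise. The integrated mean is $\Delta_1+a\Delta_2\ge a\Delta$. Hence $I(a\Delta)\le5K_1+2\tau(a)K_2$.

In Case B, the efficiency is therefore at most $4\eta+5/\log(1/(2\eta))$. Letting $\eta\to0$ proves necessity.

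For the logistic output, $\gamma(e^B)=O(1/B)$, and Case A gives the stated rate. For the log-odds, $\gamma(e^{-B})\sim B$, and Case B applies with $\eta\asymp B^{-1/2}$.

(ii) Use types $0,\dots,m$. For $j\ge1$, put
$$l_j=\exp(2^j),\qquad P_1(j)=2^{-j}/12,\qquad P_0(j)=P_1(j)/l_j.$$
Then $l_0\in[11/12,1]$ and $K=m/12+P_1(0)\log l_0\ge(m-1)/12$.

With $c=(1-\pi)/\pi$, the score $p_\pi$ is an increasing affine function of $s(j)=(l_j-l_0)/(l_j+c)$. Let $t_j=2^{-j}\min\{1,l_j/c\}$, so that $t_j/3\le2^{-j}s(j)\le t_j$ for $j\ge1$.

Successive $t_j$ at least double among the indices with $l_j<c$, and they halve among the others. If $t_i$ is the largest, it follows that $\sum_jt_j\le4t_i$. Hence $\mathbb E_1s\le t_i/3$.

Let $Q$ put mass $2^{-i}$ on type $i$ and the rest on type $0$. Then $\mathbb E_Qs\ge\mathbb E_1s$, and
$$\mathrm{KL}(Q\|P_0)\le2^{-i}\log(12l_i)+\log(12/11)<3.$$
Lemma 2(b) completes the proof. ∎

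### Proof of Theorem 4

Part (i) follows from Lemmas 1 and 2(a).

For (ii), let $D=D^*(A)\ge1$, $n=\lceil4D\rceil\le5D$ and $b=\log(A/n)>4$. Put $s=\min\{s^+,b\}$.

**Step 1: $\Delta\ge b/(6n)$.** Take a rule $N$ with $\mathbb E_0N\ge A$ and Lorden delay at most $2D$. As in Lai (1998), some $\nu\in\{0,n,2n,\dots\}$ with $P_0(N>\nu)>0$ satisfies
$$P_0(N\le\nu+n\mid N>\nu)\le n/A,$$
since otherwise $\mathbb E_0N<A$.

Average over the first $\nu$ IC images, given $N>\nu$. This gives a randomized test $\varphi$ on $n$ images with $\mathbb E_0\varphi\le e^{-b}$ and $\mathbb E_1\varphi\ge1/2$. Scale it down so that $\mathbb E_1\varphi=1/2$. With $\eta=1/b$, Hölder's inequality applied with the weights $\varphi$ and $1-\varphi$ gives
$$(\mathbb E_0L^{1-\eta})^n\le2^{\eta-1}(e^{-1}+1)<5/6.$$
Thus $\mathbb E_0\chi(L)\ge1/(6n)$, where $\chi(l)=(1-\eta)l+\eta-l^{1-\eta}$.

For $l\ge1$, convexity gives $\chi(l)\le(l-1)\chi'(l)\le\eta(l-1)\min\{\log l,b\}$. For $l<1$, we have $\chi(l)\le\eta k(l)\le\eta(1-l)\min\{-\log l,1\}$. Hence $\chi(L)\le\eta(L-1)s$, and the claim follows from $\Delta=\mathbb E_0(L-1)s$.

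**Step 2: $\Lambda(v)\le\frac32v^2\Delta$ for $0\le v\le1$.** Where $s\ge0$,
$$e^{vs}-1-vs\le v^2s(e^s-1)\le v^2(L-1)s.$$
Where $s<0$, the left side is at most $v^2s^2/2$, and $1-L\ge1-e^s\ge(1-a^*)|s|\ge|s|/3$. Now take expectations.

**Step 3: the design.** Let $h=\Delta/2$ and $\lambda=1/(512n)$. Since $M\le2b$, Step 1 gives $\lambda M\le\Delta/4$. By Lemma 1(b),
$$\mathbb E_1T\le512n\log4\le3550D.$$

It remains to bound the ARL. Doob's $L^2$ inequality applied in (2), with Step 2, gives
$$\mathbb E_0e^{Z_t/(8\lambda)}\le4\exp\sum_{j\ge0}\Lambda(\beta^j/8)\le4e^{3\Delta/(128\lambda)}.$$
Under $P_0$, $\beta^{t-i}Z_i$ is a submartingale in $i$, and $\beta^n\ge3/4$. Therefore
$$P_0\Big(\max_{t-n<i\le t}Z_i>h\Big)\le e^{-3\Delta/(64\lambda)}\,\mathbb E_0e^{Z_t/(8\lambda)}\le4e^{-3\Delta/(128\lambda)}\le4e^{-2b}.$$
A union bound over blocks of length $n$ gives $\mathbb E_0T\ge n(e^{2b}/8-1)\ge ne^b=A$. ∎

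### References Cited in the Proofs

Lai, T. L. 1998. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44 2917–2929.

Rogozin, B. A. 1961. An estimate for concentration functions. *Theory Probab. Appl.* 6 94–97.

Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* 8 171–176.
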